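\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\EFL}{\texttt{EmbracingFL}}
\newcommand{\RFL}{\texttt{ReweightingFL}}

\title{Reweighting Federated Learning: Removing the Bias of\\ Partial Model Training via Forward Passes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Layer-wise partial training lets a weak client take part in Federated Learning (FL) by updating only the last layers of a network. The first layers are then fitted to the strong clients alone, and the guarantee for \EFL{} (Lee et al., 2024) stops at an error floor. Zeroth-order updates remove the floor, but their cost grows linearly with the number $d$ of frozen parameters. We propose \RFL, in which scalars from the clients' forward passes are used to reweight the strong clients' sample gradients. If the pooled data have a bounded, unknown density with respect to the strong clients' data, the method reaches stationary points of smooth non-convex problems with no floor and no dependence on $d$. After $T$ rounds, the floor is replaced by a term of order $(\kappa/T)^{1/3}$, where $\kappa$ is the Kullback--Leibler divergence between the two distributions. For arbitrary data, the remaining floor is proportional to the uncovered probability mass. We also prove a lower bound for all randomized algorithms. At high accuracy, it matches our upper bound in the density ratio, the divergence, the dimension and the numbers of clients. In particular, the exponent $1/3$ is optimal among dimension-free rates.
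\end{abstract}

\section{Introduction}

Many devices that hold useful data for Federated Learning (FL) \cite{fedavg} lack the memory to backpropagate through a large model. Lee et al.\ \cite{lee} accommodate them with \EFL. The model is split as $x=(y,z)$. All $m$ clients train the output-side layers $z$, and only $s$ strong clients train the input-side layers $y\in\R^d$. With $\tau$ local steps, $T$ rounds and a tuned learning rate, their Theorem~1 bounds the mean squared gradient norm by
\begin{equation}\label{eq:old}
O\Bigg(\frac{L\Delta}{T}+\sqrt{\frac{L\Delta}{T}\Big(\frac{\sigma_y^2}{s\tau}+\frac{\sigma_z^2}{m\tau}\Big)}\Bigg)+O(T^{-2/3})+\frac{14}{3s}\bar\sigma_y^2 .
\end{equation}
Here $L$ is the smoothness, $\Delta$ the initial gap, $\sigma_y,\sigma_z$ the gradient noise and $\bar\sigma_y$ the data heterogeneity. The last term does not decrease with $T$. For a fixed set of strong clients, even its factor $1/s$ can fail (Section~\ref{sec:ablation}).

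A weak client can learn about $y$ from perturbed forward passes. HO-FL \cite{hofl} does so and has no floor under uniform client sampling, but its rate is of order $\sqrt{d/T}$ for a fixed number of perturbations. Since $d$ may be in the millions, we ask: \textit{``Can forward passes remove the floor at a cost that does not depend on the size of the frozen layers?''}

Our starting point is that non-IID clients often hold the same kinds of examples in different proportions. Label skew, which is used in the experiments of \cite{lee}, is the standard case. The missing gradient is then a weighted average of sample gradients that the strong clients can compute. The weights are unknown. However, the difficulty of finding a good weighted average from forward passes is governed by the entropy of the weights, and not by $d$.

This leads to \RFL. Suppose that the pooled distribution has density at most $\rho$, and Kullback--Leibler divergence at most $\kappa$, with respect to the strong clients' distribution. Let each client process $B\ge\tau$ samples per round in forward mode, and put $V=\sigma_y^2+\bar\sigma_y^2$. Under the three assumptions of \cite{lee}, Theorem~\ref{thm:main} replaces \eqref{eq:old} by
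\begin{equation}\label{eq:new}
O\Bigg(\frac{L\Delta}{T}+\sqrt{\frac{L\Delta}{T}\Big(\frac{\rho V}{s\tau}+\frac{\sigma_z^2}{m\tau}\Big)}+\Big(\frac{L\Delta\,\kappa V^2}{mBT}\Big)^{1/3}\Bigg).
\end{equation}
Every term vanishes, and none contains $d$. If a mass $\delta$ of the data violates the density bound, the error grows by at most $4\delta V$. For randomly chosen strong clients and bounded skew, this remainder is exponentially small in $s$ (Corollary~\ref{cor:random}).

Theorem~\ref{thm:lower} is a matching lower bound. It shows that the factor $\rho$ and the cube-root term are both needed in any dimension-free guarantee. It also shows that an error well below $\delta V$ costs a factor $d$, so some overlap between the clients' data is necessary.

\section{Related Work}

\textbf{Partial Model Training} --
HeteroFL \cite{heterofl} and FjORD \cite{fjord} give narrower networks to weak clients, while \EFL{} freezes a prefix of the layers. Analyses of general sub-model training \cite{zhou,fiarse} contain error terms caused by the masks. We keep the division of backward passes from \cite{lee} and change the way the server forms its update.

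\textbf{Training with Forward Passes} --
Forward gradients \cite{baydin} multiply a random direction by the derivative along it, and have been used to save memory in FL \cite{spry}. HO-FL \cite{hofl} is the closest federated method, as it combines zeroth-order bottom layers with first-order top layers. The dimension can be replaced by an effective rank under assumptions on the Hessian \cite{mezo,heron}. We make no such assumption.

Surrogate gradients have been used to choose search directions \cite{guided,pazo}, as control variates \cite{cvzod}, and as the known part of a gradient whose residual is tracked \cite{piso}. Our preliminary estimate is a control-variate estimator of this familiar kind. The dimension disappears only in the reweighting step that follows it.

\textbf{Sample Reweighting} --
Choosing weights to match a target mean is the idea of kernel mean matching \cite{kmm} and entropy balancing \cite{ebal}. Examples have been weighted to fit a validation gradient \cite{ren,gradmatch}, and clients to fit a validation loss \cite{meritfed}. In our setting the target gradient is seen only through one noisy scalar per sample. Two known ideas enter the analysis. One is truncated importance sampling \cite{ionides}. The other is that fitting a noisy vector within a structured set replaces the dimension by a Gaussian width \cite{ntz,pvy}. To our knowledge, the rate \eqref{eq:new} and its optimality are new.

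\textbf{Lower Bounds} --
We build on the hidden chains of Carmon et al.\ \cite{carmon} and the rarely revealed links of Arjevani et al.\ \cite{arjevani}. Chains with a weak signal in each link appear in \cite{dense}. Lower bounds that multiply dimension and accuracy are known for function-value oracles \cite{xia,peng}. These works do not treat gradients from one distribution combined with forward passes from another. We control the information in forward passes by a log-Sobolev inequality, in the manner of \cite{aras}.

\section{Reweighting Federated Learning Framework}

Clients $1,\dots,s$ are \textit{strong}, where $s\ge1$, and the others are \textit{weak}. Client $i$ has a data distribution $D_i$, and $f(x,\xi)$ is the loss of the model $x=(y,z)\in\R^d\times\R^{d_z}$ on a sample $\xi$. In one round, each client may make the following queries, each on a fresh sample $\xi\sim D_i$.
\begin{itemize}
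\item Up to $\tau$ \textit{backward queries}. At a point $x$, a strong client obtains $f(x,\xi)$ and $\nabla f(x,\xi)$. A weak client obtains $f(x,\xi)$ and $\nabla_z f(x,\xi)$.
\item Up to $B\ge\tau$ \textit{forward queries}. At a point $x$ and a direction $u\in\R^d$, the client obtains the two scalars $f(x,\xi)$ and $\ip{u}{\nabla_y f(x,\xi)}$.
\end{itemize}
An algorithm is any randomized rule that chooses its queries and its output from earlier answers. It sees the samples only through those answers. This includes \EFL{} and other methods with local steps.

Forward queries are our addition to the clients' work. They are computed by carrying a tangent vector alongside the activations, with $u$ generated from a seed. Each layer can be discarded after use, as in the multi-step forward pass of \cite{lee}. No weak client backpropagates through $y$.

\subsection{Forward-Guided Reweighting Strategy}

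\textbf{Estimating the Input-Side Gradient} --
Let $\phi(t)=t\log t-t+1$ for $t\ge0$. Algorithm~\ref{alg:est} first builds a forward gradient $\tilde g$, which is unbiased but has variance proportional to $d$. It then fits $\tilde g$ with a weighted combination of the strong clients' sample gradients. The penalty discourages weights far from $1$ and large weights on large gradients. The fit is a convex program, and it uses neither the density ratio nor a bound on it.

\begin{algorithm}[t]
\caption{Forward-Guided Reweighting ($R+1$ rounds).}\label{alg:est}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a model $x$, an integer $R\ge1$, a parameter $\kappa>0$. Put $n=s\tau R$ and $N=mBR$.
\STATE In the first round, obtain one sample gradient $g_0=\nabla_y f(x,\xi_0)$ from a strong client.
\STATE For $R$ rounds, each client makes $\tau$ backward and $B$ forward queries at $x$. The $N$ directions $u_l\sim\mathcal N(0,I_d)$ are independent.
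\STATE For the strong clients' backward samples $\xi_1,\dots,\xi_n$, set $h_j=\nabla_y f(x,\xi_j)-g_0$.
\STATE For all forward samples $\xi'_1,\dots,\xi'_N$, set $a_l=\ip{u_l}{\nabla_y f(x,\xi'_l)}-\ip{u_l}{g_0}$.
\STATE Set $\tilde g=g_0+\frac1N\sum_l a_lu_l$ and $\hat V=\frac1N\sum_l a_l^2$.
\STATE Find $\hat w\in[0,\infty)^n$ that minimizes $\|g(w)-\tilde g\|^2+\pen(w)$, where
\[
g(w)=g_0+\frac1n\sum_{j=1}^n w_jh_j,\qquad
\pen(w)=\frac{5}{n\sqrt N}\sum_{j=1}^n\Big(\frac{\hat V\phi(w_j)}{\sqrt\kappa}+\sqrt\kappa\,w_j\|h_j\|^2\Big).
\]
\STATE \textbf{Output:} $\hat g=(\hat g_y,\hat g_z)$, where $\hat g_y=g(\hat w)$ and $\hat g_z$ averages the $m\tau R$ gradients in $z$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{\RFL.}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} an initial model $x_0$, a budget of $T$ rounds, $R$, $\kappa$, and the smoothness $L$.
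\FOR{$t=0,\dots,J-1$, where $J=\lfloor T/(R+1)\rfloor$}
\STATE Obtain $\hat g_t$ from Algorithm~\ref{alg:est} at $x_t$, and set $x_{t+1}=x_t-\hat g_t/L$.
\ENDFOR
\STATE \textbf{Output:} $\hat x$, drawn uniformly from $x_0,\dots,x_J$.
\end{algorithmic}
\end{algorithm}

\textbf{Updating the Model} --
Algorithm~\ref{alg:main} runs gradient descent with this estimate. In each round a weak client uploads one vector in $\R^{d_z}$ and $B$ scalars. The remaining overhead falls on the strong clients, who upload their $\tau$ sample gradients separately, and on the server, which stores them and solves for the weights.

\subsection{Ablation of the Forward Queries}\label{sec:ablation}

Overlapping data do not by themselves remove the floor. Let $m=2s$, $d=1$ and $f(x,\xi)=y^2/2-\xi y$. Strong clients draw $\xi$ uniformly from $\{-1,1\}$, and weak clients always draw $\xi=1$. The density ratio is at most $3/2$. We have $\nabla_yF=y-1/2$ for the average objective $F$, and $\bar\sigma_y^2=1/4$.

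When started at $y_0=0$, \EFL{} has $\E y_t=0$ by symmetry. Hence $\E\|\nabla F(x_t)\|^2\ge\bar\sigma_y^2$ for all $t$ and $s$. For $s\ge5$ this exceeds the limit of \eqref{eq:old}. The reason is that Lemma~3 of \cite{lee} treats the deviations $\nabla F_i-\nabla F$ as uncorrelated, which its assumptions do not imply.

Changing the weak clients' data to $\xi=-1$ changes none of the gradients that \EFL{} computes. Every method that uses only those gradients therefore has error at least $1/4$ on one of the two problems.

\subsection{Convergence Analysis}

We minimize $F=\frac1m\sum_{i=1}^mF_i$, where $F_i(x)=\E_{\xi\sim D_i}f(x,\xi)$ and $F(x_0)-\inf F\le\Delta$. The assumptions are those of \cite{lee}. They hold for all $x,x'$, all clients $i$ and both $k\in\{y,z\}$.

\smallskip\noindent
\textbf{Assumption 1.} $\|\nabla_kF_i(x)-\nabla_kF_i(x')\|\le L_k\|x-x'\|$.\\
\textbf{Assumption 2.} $\E_{\xi\sim D_i}\nabla_kf(x,\xi)=\nabla_kF_i(x)$.\\
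\textbf{Assumption 3.} $\E_{\xi\sim D_i}\|\nabla_kf(x,\xi)-\nabla_kF_i(x)\|^2\le\sigma_k^2$ and $\|\nabla_kF_i(x)-\nabla_kF(x)\|^2\le\bar\sigma_k^2$.

\smallskip
Put $L=(L_y^2+L_z^2)^{1/2}$ and $V=\sigma_y^2+\bar\sigma_y^2$. Let $\bar D=\frac1m\sum_{i\le m}D_i$ and $D_S=\frac1s\sum_{i\le s}D_i$. Let $r$ be the density of the absolutely continuous part of $\bar D$ with respect to $D_S$. For $\rho\ge1$, define
\[
r_\rho=\min\{r,\rho\},\qquad \delta_\rho=1-\E_{D_S}r_\rho,\qquad \kappa_\rho=\E_{D_S}\phi(r_\rho).
\]
We call $\delta_\rho$ the \textit{uncovered mass}. These quantities exist for every problem, and
\[
\kappa_\rho\le\min\{\KL(\bar D\|D_S),\ \log\rho+\delta_\rho\}.
\]
If $\bar D\le\rho D_S$, then $\delta_\rho=0$ and $\kappa_\rho=\KL(\bar D\|D_S)$. Under label skew with shared class-conditional distributions, this holds for some $\rho$ as soon as each class occurs at a strong client.

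The following theorem is proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:main}
Let Assumptions 1--3 hold. Fix $\rho\ge1$ and $\kappa>0$ with $\kappa\ge\kappa_\rho$.

\textup{(a)} The output of Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:main}
\E\|\nabla F(\hat x)\|^2\le\frac{2L\Delta(R+1)}{T}+\frac{\sigma_z^2}{m\tau R}+\frac{28\rho V}{s\tau R}+100V\sqrt{\frac{\kappa}{mBR}}+\min\{4\delta_\rho V,\,2\bar\sigma_y^2\}.
\end{equation}
For a suitable $R$, the sum of the first four terms is bounded by \eqref{eq:new}.

\textup{(b)} If the reweighting is skipped, so that $\hat g_y=\tilde g$, then \eqref{eq:main} holds with its last three terms replaced by $6dV/(mBR)$.
\end{theorem}

\textbf{Remark 1.}
Part (a) is the new guarantee. Part (b) is a standard variance calculation, and gives the order $\sqrt{d/T}$ known from \cite{hofl}. When $\delta_\rho\le\eps^2/(8V)$, the better of the two reaches $\E\|\nabla F(\hat x)\|^2\le\eps^2$ in
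\begin{equation}\label{eq:rounds}
O\Bigg(\frac{L\Delta}{\eps^2}+\frac{L\Delta\sigma_z^2}{m\tau\eps^4}+\frac{L\Delta V}{\eps^4}\min\Big\{\frac{d}{mB},\ \frac{\rho}{s\tau}+\frac{\kappa V}{mB\eps^2}\Big\}\Bigg)
\end{equation}
rounds. In the cost of the forward passes, $d$ is thus replaced by $\kappa V/\eps^2$. A density ratio of $\rho$ multiplies the strong clients' backward work by $\rho$, but enters the forward work only through $\KL(\bar D\|D_S)\le\log\rho$.

\textbf{Remark 2.}
The density need not be bounded. If $\bar D$ is absolutely continuous with respect to $D_S$, then $\delta_\rho\to0$ as $\rho\to\infty$. Taking $\rho=\sqrt T$ and $\kappa=1+\log\rho$ gives a dimension-free bound that tends to zero.

The factor $1/s$ in \eqref{eq:old} is what one would expect if the strong clients were a random sample. In that case, bounded skew gives a much smaller floor.

\begin{corollary}\label{cor:random}
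Let Assumptions 1--3 hold, and suppose that $D_i\le\Lambda\bar D$ for all $i$. Let the strong clients be a uniformly random set of size $s$, drawn once before training. Take $\rho=2$, $\kappa=2\Lambda/s$ and $R$ as in Theorem~\ref{thm:main}(a). Then $\E\|\nabla F(\hat x)\|^2$ is at most \eqref{eq:new} plus $4Ve^{-s/(8\Lambda)}$.
\end{corollary}

Under label skew, $\Lambda$ can be taken to be the inverse frequency of the rarest class in $\bar D$. We turn to the lower bound, which is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $s\le m/2$, $0<\kappa\le\log\rho$, $L_y=L_z$, $\sigma_y=\sigma_z=\sigma$ and $\bar\sigma_y=\bar\sigma_z=\bar\sigma$. Suppose that
\begin{equation}\label{eq:regime}
\eps^2\le c\min\{L\Delta,\sigma^2,\bar\sigma^2\},\qquad \min\Big\{d,\frac{\kappa\sigma^2}{\eps^2}\Big\}\ge C\log\frac{\rho\sigma^2}{\eps^2},
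\end{equation}
and let $d_z$ be sufficiently large. Consider a $T$-round algorithm that guarantees $\E\|\nabla F(\hat x)\|^2\le\eps^2$ on every problem that satisfies Assumptions 1--3 and has gap at most $\Delta$, $\delta_\rho=0$ and $\kappa_\rho\le\kappa$. Then
\begin{equation}\label{eq:lower}
T\ge c\,\frac{L\Delta\sigma^2}{\eps^4}\min\Big\{\frac{d}{mB},\ \frac{\rho}{s\tau}+\frac{\kappa\sigma^2}{mB\eps^2}\Big\}.
\end{equation}
If the guarantee extends to $\delta_\rho\le C\eps^2/\sigma^2$, the minimum can be replaced by $d/(mB)$.
\end{theorem}

\textbf{Remark 3.}
Suppose also that $\bar\sigma\le\sigma$ and $B\le d\tau$. Then $V\le2\sigma^2$, and the third term of \eqref{eq:rounds} dominates the second. So \eqref{eq:rounds} and \eqref{eq:lower} agree up to absolute constants, apart from the gradient descent term $L\Delta/\eps^2$. That term is also dominated once $\eps^2\le\sigma^2/(m\tau)$. The last statement of Theorem~\ref{thm:lower} shows that the tolerance $\delta_\rho=O(\eps^2/V)$ is sharp for dimension-free guarantees.

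\section{Conclusion}

When the strong clients' data cover the pooled data, forward passes remove the bias of layer-wise partial training at a rate that does not depend on the number of frozen parameters. In the regime of Remark~3, our bounds determine the optimal number of rounds up to constants. The results concern rounds and queries on fresh samples, and we have not tested the method experimentally. It remains open whether the same rate is possible when each strong client uploads only one vector per round, and how much can be gained by reusing samples.

\begin{thebibliography}{99}\small
\bibitem{aras} E. Aras, K.-Y. Lee, A. Pananjady, T. Courtade. A family of Bayesian Cram\'er--Rao bounds, and inequalities for log-concave priors. ISIT, 2019.
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.
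\bibitem{ball} K. Ball. An elementary introduction to modern convex geometry. Flavors of Geometry, 1997.
\bibitem{baydin} A. Baydin, B. Pearlmutter, D. Syme, F. Wood, P. Torr. Gradients without backpropagation. arXiv:2202.08587.
\bibitem{carmon} Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.
\bibitem{piso} E. M. Chayti, A. Mirrokni, M. Jaggi. Partially informed stochastic optimization via zeroth-order residual tracking. arXiv:2610.13871.
\bibitem{hofl} Q. Chen, X. Wu, Y. Ma, X. Chen. HO-FL: Hybrid-order federated learning for heterogeneous edge devices. arXiv:2609.39074.
\bibitem{heterofl} E. Diao, J. Ding, V. Tarokh. HeteroFL: Computation and communication efficient federated learning for heterogeneous clients. ICLR, 2021.
\bibitem{pazo} X. Gong, T. Li. Private zeroth-order optimization with public data. NeurIPS, 2025.
\bibitem{ebal} J. Hainmueller. Entropy balancing for causal effects. Political Analysis, 2012.
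\bibitem{hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.
\bibitem{fjord} S. Horv\'ath et al. FjORD: Fair and accurate federated learning under heterogeneous targets with ordered dropout. NeurIPS, 2021.
\bibitem{kmm} J. Huang, A. Smola, A. Gretton, K. Borgwardt, B. Sch\"olkopf. Correcting sample selection bias by unlabeled data. NeurIPS, 2006.
\bibitem{ionides} E. Ionides. Truncated importance sampling. J. Comput. Graph. Statist., 2008.
\bibitem{gradmatch} K. Killamsetty et al. GRAD-MATCH: Gradient matching based data subset selection for efficient deep model training. ICML, 2021.
\bibitem{heron} Z. Kou, Z. Chen, J. Yang, C. Shen. Lean clients, full accuracy: Hybrid zeroth- and first-order split federated learning. arXiv:2601.09076.
\bibitem{lee} S. Lee, T. Zhang, S. Prakash, Y. Niu, S. Avestimehr. Embracing federated learning: Enabling weak client participation via partial model training. arXiv:2406.15125.
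\bibitem{guided} N. Maheswaranathan et al. Guided evolutionary strategies: Augmenting random search with surrogate gradients. ICML, 2019.
\bibitem{mezo} S. Malladi et al. Fine-tuning language models with just forward passes. NeurIPS, 2023.
\bibitem{fedavg} B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
\bibitem{mw} C. Mueller, F. Weissler. Hypercontractivity for the heat semigroup for ultraspherical polynomials and on the $n$-sphere. J. Funct. Anal., 1982.
\bibitem{ntz} A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: The sparse and approximate cases. STOC, 2013.
\bibitem{spry} K. Panchal et al. Thinking forward: Memory-efficient federated finetuning of language models. NeurIPS, 2024.
\bibitem{dense} Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.
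\bibitem{peng} Y. Peng, Z. Tang, W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace. arXiv:2610.27550.
\bibitem{pvy} Y. Plan, R. Vershynin, E. Yudovina. High-dimensional estimation with geometric constraints. Inf. Inference, 2017.
\bibitem{ren} M. Ren, W. Zeng, B. Yang, R. Urtasun. Learning to reweight examples for robust deep learning. ICML, 2018.
\bibitem{cvzod} A. Ryabchenko, J. Qian, W. Mou. Adaptively incorporating directional hints into zeroth-order optimization. arXiv:2609.08277.
\bibitem{meritfed} N. Tupitsa, S. Horv\'ath, M. Tak\'a\v{c}, E. Gorbunov. Federated learning can find friends that are advantageous. Preprint, 2024.
\bibitem{fiarse} F. Wu et al. FIARSE: Model-heterogeneous federated learning via importance-aware submodel extraction. arXiv:2407.19389.
\bibitem{xia} Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.
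\bibitem{zhou} H. Zhou, T. Lan, G. Venkataramani, W. Ding. Every parameter matters: Ensuring the convergence of federated learning with dynamic heterogeneous models reduction. arXiv:2310.08670.
\end{thebibliography}

\appendix
\section{Appendix}
\subsection{Preliminaries for the Analysis}

\textbf{Notation} --
Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. The symbols $O$ and $\asymp$ hide absolute constants. We write $\E_i$ for expectation under $D_i$.

\textbf{Standard Facts} --
Let $v$ be uniform on the unit sphere of $\R^q$, where $q\ge3$.
\begin{enumerate}
\item[(F1)] For a unit vector $e$ and $t\ge0$, $\Pr(\ip ve\ge t)\le e^{-qt^2/2}$ \cite[Lemma~2.2]{ball}.
\item[(F2)] For a smooth positive function $p$ on the sphere, with spherical gradient $\nabla p$, the log-Sobolev inequality \cite{mw} gives
\[
\E[p\log p]-\E p\,\log\E p\le\frac1{2(q-1)}\,\E\frac{\|\nabla p\|^2}{p}.
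\]
\item[(F3)] For probability measures $P,Q$ and an event $\mathcal E$, $P(\mathcal E)\log(1/Q(\mathcal E))\le\KL(P\|Q)+\log2$. This follows from the data processing inequality.
\item[(F4)] If $X$ is the sum of a uniform sample, drawn without replacement, from a list of numbers in $[0,1]$, then $\Pr(X\le\E X/2)\le e^{-\E X/8}$. This is the Chernoff bound combined with \cite[Theorem~4]{hoeffding}.
\end{enumerate}

\subsection{Proof of the Main Theorem and Its Lemmas}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The function $F$ is $L$-smooth, so
\begin{align*}
F(x_{t+1})&\le F(x_t)-\frac1L\ip{\nabla F(x_t)}{\hat g_t}+\frac1{2L}\|\hat g_t\|^2\\
&=F(x_t)-\frac1{2L}\|\nabla F(x_t)\|^2+\frac1{2L}\|\hat g_t-\nabla F(x_t)\|^2 .
\end{align*}
Sum over $t=0,\dots,J$, where the step from $x_J$ is taken only in the analysis. Since $J+1\ge T/(R+1)$,
\begin{equation}\label{eq:descent}
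\E\|\nabla F(\hat x)\|^2\le\frac{2L\Delta(R+1)}T+\max_t\E\|\hat g_t-\nabla F(x_t)\|^2 .
\end{equation}
Given $x_t$, the estimate $\hat g_z$ is unbiased and has variance at most $\sigma_z^2/(m\tau R)$.

For $\hat g_y$, apply Lemma~\ref{lem:oracle} with $w^*_j=r_\rho(\xi_j)$ and insert Lemma~\ref{lem:weights}. As $N\ge n$ and $\rho\ge1$,
\begin{equation}\label{eq:mse}
\E\|\hat g_y-\nabla_yF\|^2\le4\delta_\rho V+\frac{28\rho V}{n}+\frac{(20\kappa_\rho+77\kappa)V}{\sqrt{\kappa N}} .
\end{equation}
This holds for every $\kappa>0$. If $\kappa_\rho\le\kappa$, the last term is at most $97V\sqrt{\kappa/N}$.

We may also take $w^*=\mathbf1$. Then $g(\mathbf1)$ is the plain average of the strong clients' gradients, so $\E\|g(\mathbf1)-\nabla_yF\|^2\le\bar\sigma_y^2+\sigma_y^2/n$. By \eqref{eq:moments} below, $\E\,\pen(\mathbf1)\le20V\sqrt{\kappa/N}$. Lemma~\ref{lem:oracle} now gives the bound $2\bar\sigma_y^2+26V/n+97V\sqrt{\kappa/N}$. The two bounds together prove \eqref{eq:main}.

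To obtain \eqref{eq:new}, put $A_1=\sigma_z^2/(m\tau)+\rho V/(s\tau)$ and $A_2=\kappa V^2/(mB)$. The first four terms of \eqref{eq:main} are $O(L\Delta R/T+A_1/R+\sqrt{A_2/R})$. Substitute
\[
R=\Big\lceil\max\Big\{1,\ \Big(\frac{A_1T}{L\Delta}\Big)^{1/2},\ A_2^{1/3}\Big(\frac T{L\Delta}\Big)^{2/3}\Big\}\Big\rceil .
\]

For (b), $\tilde g$ is unbiased given $g_0$, and its $N$ summands are conditionally independent. For a fixed vector $b$ and $u\sim\mathcal N(0,I_d)$, we have $\E\|\ip ub u\|^2=(d+2)\|b\|^2$. By \eqref{eq:moments}, the mean squared error of $\tilde g$ is at most $2(d+2)V/N\le6dV/N$. Insert this in \eqref{eq:descent}.
\end{proof}

For the two lemmas, fix $x$ and write $h(\xi)=\nabla_yf(x,\xi)-g_0$. Assumptions 2 and 3 give $\E_i\|\nabla_yf-\nabla_yF\|^2\le V$ for every $i$. In particular, $\E\|g_0-\nabla_yF\|^2\le V$. Under $\bar D$, the mean of $\nabla_yf$ is $\nabla_yF$. Hence, for $\xi$ independent of $g_0$,
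\begin{equation}\label{eq:moments}
\E\|h(\xi)\|^2\le2V\ \text{ if }\xi\sim\bar D,\qquad \E\|h(\xi)\|^2\le4V\ \text{ if }\xi\sim D_S,\qquad \E\hat V\le2V .
\end{equation}
The last bound uses that all clients make equally many forward queries.

\begin{lemma}[oracle inequality]\label{lem:oracle}
If $w^*\in[0,\infty)^n$ is a bounded function of $\xi_1,\dots,\xi_n$, then
\[
\E\|\hat g_y-\nabla_yF\|^2\le2\,\E\|g(w^*)-\nabla_yF\|^2+2\,\E\,\pen(w^*)+\frac{24V}N+57V\sqrt{\frac\kappa N}.
\]
\end{lemma}

\begin{proof}
A minimizer $\hat w$ exists. If $\hat V>0$, the objective is continuous and coercive. If $\hat V=0$, then $\tilde g=g_0$ and $w=0$ is a minimizer.

\textbf{Splitting the forward gradient.}
Let $b_l=h(\xi'_l)$. Let $\hat b_l$ be its direction, or any unit vector if $b_l=0$. Write $u_l=\zeta_l\hat b_l+u_l^\perp$ with $u_l^\perp\perp\hat b_l$. Given the samples, $\zeta_l$ is standard normal and independent of $u_l^\perp$. Since $a_l=\zeta_l\|b_l\|$,
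\[
\tilde g=g'+e,\qquad g'=g_0+\frac1N\sum_l\zeta_l^2b_l,\qquad e=\frac1N\sum_la_lu_l^\perp .
\]
Given $g_0$, the vector $g'$ has mean $\nabla_yF$ and is independent of $g(w^*)$. Using $\E\zeta_l^4=3$ and \eqref{eq:moments},
\begin{equation}\label{eq:gprime}
\E\|g'-\nabla_yF\|^2\le\frac{6V}N,\qquad \E\|g(w^*)-g'\|^2\le\E\|g(w^*)-\nabla_yF\|^2+\frac{6V}N .
\end{equation}
Let $\mathcal G$ be generated by all the samples and all the $\zeta_l$. The quantities $g'$, $\hat V$, $h_j$ and $w^*$ are $\mathcal G$-measurable. Given $\mathcal G$, the vector $e$ is a centered Gaussian with covariance at most $(\hat V/N)I_d$. We can therefore write
\[
\ip e{h_j}=\sqrt{\hat V/N}\,\|h_j\|\,\gamma_j,
\]
where $\gamma_j$ is conditionally a centered Gaussian of variance at most $1$. Thus $\E[\exp(\gamma_j^2/4)\mid\mathcal G]\le\sqrt2$. The $\gamma_j$ need not be independent.

\textbf{Bounding the noise term.}
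Compare the objective at $\hat w$ and at $w^*$, and expand the squares:
\begin{align}
\|\hat g_y-g'\|^2\le{}&\|g(w^*)-g'\|^2+\pen(w^*)-2\ip e{g(w^*)-g(\mathbf1)}\nonumber\\
&+\big[\,2\ip e{g(\hat w)-g(\mathbf1)}-\pen(\hat w)\,\big].\label{eq:basic}
\end{align}
The inner product in the first line has conditional mean zero. By Lemma~\ref{lem:scalar} and the AM--GM inequality, every $t\ge0$ satisfies
\begin{align*}
2(t-1)\ip e{h_j}&\le\frac{10}{\sqrt N}\sqrt{\hat V\phi(t)}\,\sqrt{\big(t+\exp(\gamma_j^2/4)\big)\|h_j\|^2}\\
&\le\frac5{\sqrt N}\Big(\frac{\hat V\phi(t)}{\sqrt\kappa}+\sqrt\kappa\,\big(t+\exp(\gamma_j^2/4)\big)\|h_j\|^2\Big).
\end{align*}
Take $t=\hat w_j$ and average over $j$. The terms that contain $\hat w$ add up to $\pen(\hat w)$. So the bracket in \eqref{eq:basic} is at most
\[
5\sqrt{\frac\kappa N}\cdot\frac1n\sum_j\|h_j\|^2\exp(\gamma_j^2/4).
\]
By \eqref{eq:moments}, this has expectation at most $20\sqrt2\,V\sqrt{\kappa/N}$. Finally, use
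$\|\hat g_y-\nabla_yF\|^2\le2\|\hat g_y-g'\|^2+2\|g'-\nabla_yF\|^2$, the bounds \eqref{eq:gprime}, and $40\sqrt2<57$.
\end{proof}

\begin{lemma}[truncated weights]\label{lem:weights}
For $w^*_j=r_\rho(\xi_j)$,
\[
\E\|g(w^*)-\nabla_yF\|^2\le2\delta_\rho V+\frac{2\rho V}n,\qquad \E\,\pen(w^*)\le\frac{10(\kappa_\rho+\kappa)V}{\sqrt{\kappa N}} .
\]
\end{lemma}

\begin{proof}
The measure $\nu=\bar D-r_\rho D_S$ has mass $\delta_\rho$ and satisfies $0\le\nu\le\bar D$. Condition on $g_0$. All strong clients supply equally many samples, so the bias of $g(w^*)$ is $-\int h\,d\nu$. By the Cauchy--Schwarz inequality, its squared norm is at most $\delta_\rho\int\|h\|^2d\bar D$. The summands of $g(w^*)$ are independent, so its variance is at most
\[
\frac1n\int r_\rho^2\|h\|^2\,dD_S\le\frac\rho n\int\|h\|^2\,d\bar D .
\]
Averaging over $g_0$ and using \eqref{eq:moments} proves the first claim.

The weights $w^*$ are independent of $\hat V$, which gives $\frac1n\sum_j\E[\hat V\phi(w_j^*)]\le2V\kappa_\rho$. Since $r_\rho D_S\le\bar D$, we also have $\frac1n\sum_j\E[w_j^*\|h_j\|^2]\le2V$. These two bounds prove the second claim.
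\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
Let $S$ be the set of strong clients. Put $Q_i=dD_i/d\bar D\in[0,\Lambda]$ and $Q=\frac1s\sum_{i\in S}Q_i$. At $\bar D$-almost every sample, the $Q_i$ average to $1$ over all clients. Over the choice of $S$, we thus have $\E Q=1$ and $\E(Q-1)^2\le\Lambda/s$. By (F4), $\Pr(Q\le1/2)\le e^{-s/(8\Lambda)}$.

We have $r=1/Q$ where $Q>0$, and $\phi(t)\le(t-1)^2$. Therefore
\[
\delta_2=\int(1-2Q)_+\,d\bar D,\qquad
\kappa_2\le\int Q\big(\min\{1/Q,2\}-1\big)^2d\bar D\le2\int(Q-1)^2\,d\bar D .
\]
The last step follows by treating $Q\ge1/2$ and $Q<1/2$ separately. Hence $\E\delta_2\le e^{-s/(8\Lambda)}$ and $\E\kappa_2\le2\Lambda/s$. For each fixed $S$, the bound \eqref{eq:mse} holds at every $x$ and is affine in $(\delta_2,\kappa_2)$. Insert it in \eqref{eq:descent} and average over $S$.
\end{proof}

\subsection{Proof of the Lower Bound and Its Lemmas}\label{app:lower}

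\textbf{Hard Functions} --
The problem has $K$ stages. To pass stage $k$, an algorithm must align $y$ with a hidden unit vector $v_k$, which we call a key. The samples carry only noisy hints about the key. We take $x_0=0$ and $y\in\R^q$ for some $q\le d$. Unused coordinates of $y$ and $z$ do not enter the loss.

Fix a smooth nondecreasing $\Gamma:\R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Let $\varphi(t)=\int_0^t(1-\Gamma)$. For $b>0$, define $P_b(x)=b\,\varphi(\|x\|/b)\,x/\|x\|$, with $P_b(0)=0$. In every dimension, $P_b$ is the identity on the ball of radius $b$, has norm at most $2b$, is $1$-Lipschitz, and has an $O(1/b)$-Lipschitz Jacobian.

Fix a smooth $\psi:\R\to\R$ with $0\le\psi'\le1$ such that
\[
\psi=0\text{ on }[-1,1],\qquad \psi'=1\text{ on }(-\infty,-2]\cup[2,5],\qquad \psi'=0\text{ on }[6,\infty).
\]
For $k=1,\dots,K$, define a convex set and a gate by
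\[
\mathcal R_k=\{p\in\R^K:\ p_{k-1}\ge5,\ |p_j|\le2\text{ for all }j\ge k\},\qquad G_k(p)=1-\Gamma\big(\mathrm{dist}(p,\mathcal R_k)^2\big).
\]
The condition on $p_{k-1}$ is omitted when $k=1$.

Split $z$ into $K$ blocks of a common large dimension $D$, and let $e_k$ be a unit vector in block $k$. Put
\[
b=10\sqrt K,\qquad \bar y=P_2(y),\qquad p_k=\ip{e_k}{P_{2b}(z)}.
\]
For keys $v=(v_1,\dots,v_K)$ and hints $a=(a_1,\dots,a_K)\in(\R^q)^K$, define
\begin{equation}\label{eq:H}
H_a(y,z)=\frac\alpha2\|y\|^2+\frac12(\|z\|-b)_+^2-\sum_{k}\psi(p_k)-\alpha\sum_{k}G_k(p)\Big(\ip{a_k}{\bar y}+\beta p_k\Gamma\big(8\ip{v_k}{\bar y}\big)\Big).
\end{equation}
The absolute constants $\alpha,\beta$ are chosen in Lemma~\ref{lem:landscape}. All $v_k$ and $e_k$ are independent and uniform on their unit spheres.

A sample is $\xi=(\iota,\Theta,Z)$, where $\iota\in\{0,1\}$, $\Theta\in\R$, and $Z\sim\mathcal N(0,I_q)$ is independent of $(\iota,\Theta)$. The pair $(\iota,\Theta)$ has one law on the strong clients and another on the weak clients. The hints of a sample are
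\begin{equation}\label{eq:hint}
a_k(\xi)=\frac\iota\mu\Big(\Theta v_k+(2I_q-v_kv_k^\top)^{1/2}Z\Big),\qquad \mu=\E_{\bar D}[\iota\Theta].
\end{equation}
Thus $\E_ia_k=t_iv_k$, where the numbers $t_i=\E_i[\iota\Theta]/\mu$ average to $1$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $c_0$ and $\ell$ be the constants of Lemma~\ref{lem:landscape}. Put $\Sigma=\sigma^2/\eps^2$, $\eps_0=2\eps/c_0$ and $\lambda=\ell\eps_0/L_y$, and set
\[
f(x,\xi)=\lambda\eps_0H_{a(\xi)}(x/\lambda),\qquad K=\Big\lfloor\frac\Delta{9\lambda\eps_0}\Big\rfloor\asymp\frac{L\Delta}{\eps^2}.
\]
Since $H_a$ is affine in $a$, the functions $F_i$ and $F$ are rescalings of $H_{t_iv}$ and $H_v$. We will choose the data so that, for all $i$ and $k$,
\begin{equation}\label{eq:need}
0\le t_i\le2,\qquad \E_i\|a_k\|^2\le c_1\Sigma,\qquad \E_i[\iota(2\Theta^2+4)]\le C_1q/\Sigma .
\end{equation}
Here $c_1=c_0^2/(4\ell^2)$ and $C_1$ is an absolute constant. The constants in \eqref{eq:regime} are chosen last.

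Given \eqref{eq:need}, Lemma~\ref{lem:landscape} shows that each $\nabla F_i$ is $L_y$-Lipschitz and that the gap is at most $\Delta$. The heterogeneity is at most $\ell\eps_0\le\bar\sigma$. The sample gradients are unbiased and have variance at most $\ell^2\eps_0^2c_1\Sigma=\sigma^2$. So Assumptions 1--3 hold.

In each case below, $q$ is at least a constant multiple of $\min\{d,\kappa\Sigma\}$. Take $M=c_2q\Sigma$ with $c_2=2^{-17}/C_1$, and $\mathcal I=C_1q/\Sigma$. By \eqref{eq:regime}, these satisfy condition \eqref{eq:M} of Lemma~\ref{lem:progress}. If $T$ satisfied the budget of that lemma, Lemma~\ref{lem:landscape}(iii) would give $\|\nabla F(\hat x)\|\ge2\eps$ with probability at least $1/2$. Some choice of the $v_k$ and $e_k$ would then violate the guarantee. Therefore
\begin{equation}\label{eq:T}
T\ge\frac{K/2}{2mB/(c_2q\Sigma)+16\pi_Ss\tau},
\end{equation}
where $\pi_S$ is as in Lemma~\ref{lem:progress}. It remains to choose the data.

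\textbf{Rare hints.}
Let $q=d$, $\Theta=\sqrt q$ and $\pi=6/(c_1\Sigma)\le1/2$. On the strong clients, let $\Pr(\iota=1)=\pi_S=\pi/\rho$. On the weak clients, choose $\Pr(\iota=1)$ so that the average over all clients is $\pi$. As $s\le m/2$, this probability lies in $[\pi,2\pi]$. Then $\mu=\pi\sqrt q$, $0\le t_i\le2$, and
\[
\E_i\|a_k\|^2\le\frac{2\pi\cdot3q}{\pi^2q}=c_1\Sigma,\qquad \E_i[\iota(2\Theta^2+4)]\le12\pi q .
\]
So \eqref{eq:need} holds. The density $r$ equals $\rho$ when $\iota=1$ and is at most $1$ otherwise. Hence $\delta_\rho=0$, and $\kappa_\rho\le\pi\log\rho\le\kappa$ by \eqref{eq:regime}. Now \eqref{eq:T} gives
\begin{equation}\label{eq:T1}
T=\Omega\Big(K\Sigma\min\Big\{\frac d{mB},\frac\rho{s\tau}\Big\}\Big).
\end{equation}

If we take $\pi_S=0$ instead, \eqref{eq:need} still holds. In this case $\delta_\rho=\pi\le C/\Sigma$ and $\kappa_\rho=\phi(1-\pi)\le\pi^2\le\kappa$. Then \eqref{eq:T} gives $T=\Omega(K\Sigma d/(mB))$, which is the last statement of the theorem.

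\textbf{Tilted hints.}
Let $\kappa'=\min\{\kappa,d/\Sigma\}$. On the strong clients, let $\Theta$ be standard normal and independent of $\iota$, with $\Pr(\iota=1)=\min\{1,2(1-e^{-\kappa'})\}$. Choose $\theta\ge0$ so that the event $\{\iota=0\}\cup\{\Theta\ge\theta\}$ has probability $e^{-\kappa'}$. The weak clients' law is the strong clients' law conditioned on this event.

Then $\bar D\le e^{\kappa'}D_S\le\rho D_S$, so $\delta_\rho=0$ and $\kappa_\rho\le\kappa$. We have $t_i=0$ on strong clients and $t_i=m/(m-s)\le2$ on weak clients. There are two cases.
\begin{itemize}
\item If $\kappa'\le\log2$, then $\theta=0$. A weak client has $\Pr(\iota=1)=e^{\kappa'}-1$, and its $\Theta$ is half-normal given $\iota=1$. So $\mu\asymp\kappa'$, and $\E_i\iota=\E_i[\iota\Theta^2]\le2\kappa'$ for every client.
\item If $\kappa'>\log2$, then $\iota=1$, and Gaussian tail bounds give $\kappa'\asymp1+\theta^2$. A standard normal conditioned to exceed $\theta$ has mean at least $\max\{\theta,1/2\}$ and second moment at most $2+\theta^2$. So $\mu\asymp\sqrt{\kappa'}$ and $\E_i\Theta^2=O(\kappa')$.
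\end{itemize}
In both cases,
\[
\E_i\|a_k\|^2\le\frac{\E_i[\iota(\Theta^2+2q)]}{\mu^2}=O\Big(1+\frac q{\kappa'}\Big),\qquad \E_i[\iota(2\Theta^2+4)]=O(\kappa').
\]
Thus \eqref{eq:need} holds with $q=\lfloor c_3\kappa'\Sigma\rfloor\le d$, for a small absolute constant $c_3$. Lemma~\ref{lem:progress} applies with $\pi_S=0$, and \eqref{eq:T} gives
\begin{equation}\label{eq:T2}
T=\Omega\Big(K\Sigma\min\Big\{\frac d{mB},\frac{\kappa\Sigma}{mB}\Big\}\Big).
\end{equation}
The minimum in \eqref{eq:lower} is at most the sum of the minima in \eqref{eq:T1} and \eqref{eq:T2}. This proves \eqref{eq:lower}.
\end{proof}

\begin{lemma}[landscape]\label{lem:landscape}
There are absolute constants $\alpha,\beta,c_0,\ell>0$ such that the following hold.
\begin{enumerate}
\item[(i)] For $t\in[0,2]$, $\nabla H_{tv}$ is $\ell$-Lipschitz. Moreover, $H_v(0)-\inf H_v\le9K$.
\item[(ii)] The gates have disjoint supports. For each $x$ there is an index $k$ such that $\|\nabla H_a(x)-\nabla H_{a'}(x)\|\le\ell\|a_k-a'_k\|$ for all $a,a'$.
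\item[(iii)] If $|p_K|<1$, then $\|\nabla H_v\|\ge c_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $k<l$, coordinate $l-1$ shows that $\mathcal R_k$ and $\mathcal R_l$ are at distance at least $3$. The gate $G_k$ vanishes beyond distance $\sqrt2$ from $\mathcal R_k$, so the supports are disjoint. On the support of $G_k$, we have $p_{k-1}>3$ (if $k>1$) and $|p_j|<4$ for all $j\ge k$.

The squared distance to a closed convex set has a $2$-Lipschitz gradient, whose norm is twice the distance. Hence $G_k$ and $p_kG_k$ are bounded and have bounded Lipschitz gradients, with absolute constants. Together with the properties of $P_b$, this proves (ii).

Let $\beta=1/(64\sup\Gamma')\le1/64$. Let $W(y,p)$ be the last sum in \eqref{eq:H} for $a=v$, viewed as a function of $(y,p)$. By disjointness, $|W|\le8$, and $\nabla W$ is bounded and Lipschitz with absolute constants. The same holds, with other constants, for $a=tv$. Choose $\alpha\le1/2$ so that $\alpha\|\nabla W\|\le1/2$. Write
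\[
H_v=U(y,p)+\tfrac12(\|z\|-b)_+^2,\qquad U=\tfrac\alpha2\|y\|^2-\sum_k\psi(p_k)-\alpha W .
\]
Then $\nabla U$ is $O(1)$-Lipschitz and $\|\nabla_pU\|\le2\sqrt K$. The map $z\mapsto p$ is $1$-Lipschitz and has an $O(1/\sqrt K)$-Lipschitz Jacobian. By the chain rule, $\nabla H_v$ is $O(1)$-Lipschitz, and so is $\nabla H_{tv}$. Also $H_v(0)=0$ and $H_v\ge-5K-4$. This proves (i).

\textbf{Bounding $\nabla U$.}
We claim that $\|\nabla U\|\ge\alpha\beta$ when $|p_K|<1$. If some $p_j$ lies in $(-\infty,-2]\cup[2,5]$, then $\partial U/\partial p_j\le-1/2$.

Otherwise, let $k-1$ be the last index with $p_{k-1}>5$, and let $k=1$ if there is none. Then $k\le K$ and $p\in\mathcal R_k$. Near $p$, we have $G_k=1$ and all other gates vanish. Put $t=\ip{v_k}{\bar y}$. If $t\ge1/4$, then $\partial U/\partial p_k\le-\alpha\beta$. If $t<1/4$, we use
\[
\nabla_yU/\alpha=y-(1+\eta)\,\nabla P_2(y)^\top v_k,\qquad \eta=8\beta p_k\Gamma'(8t)\in[-\tfrac14,\tfrac14].
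\]
For $\|y\|\ge2$, this vector has norm at least $3/4$. For $\|y\|<2$, its inner product with $v_k$ is $t-1-\eta\le-1/2$. The claim follows.

\textbf{Bounding $\nabla H_v$.}
If $\|z\|\le b$, then $\|\nabla H_v\|=\|\nabla U\|$. If $\|z\|\ge2b$, then $\|\nabla_zH_v\|\ge b-2\sqrt K\ge1$. In the remaining case,
\[
\nabla_zH_v=\sum_k\frac{\partial U}{\partial p_k}e_k+\omega z,\qquad \omega=1-\frac b{\|z\|}>0,\qquad p_k=\ip{e_k}z .
\]
Let $z'=z-\sum_{k:|p_k|\le6}p_ke_k$. Then $\|z'\|^2\ge\|z\|^2-36K\ge\frac{16}{25}\|z\|^2$. When $|p_k|>6$, the function $W$ is locally independent of $p_k$, so $p_k\,\partial U/\partial p_k=-p_k\psi'(p_k)\ge0$. It follows that $\ip{\nabla_zH_v}{z'}\ge\omega\|z'\|^2$, and hence $\omega\|z\|\le\frac54\|\nabla_zH_v\|$. By the triangle inequality, $\|\nabla_pU\|\le\frac94\|\nabla_zH_v\|$. Since $\nabla_yH_v=\nabla_yU$, statement (iii) holds with $c_0=\alpha\beta/3$.
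\end{proof}

\begin{lemma}[slow progress]\label{lem:progress}
Consider the loss $H_{a(\xi)}$, and suppose that $\E_i[\iota(2\Theta^2+4)]\le\mathcal I$ for all $i$. Call the data \emph{tilted} if, on the strong clients, $\Theta$ is standard normal and independent of $\iota$. Set $\pi_S=0$ for tilted data, and $\pi_S=D_S(\iota=1)$ otherwise. Suppose that
\begin{equation}\label{eq:M}
M\ge1,\qquad \log M\le 2^{-12}q,\qquad M\mathcal I/q+1\le2^{-16}q .
\end{equation}
If $T(2mB/M+16\pi_Ss\tau)\le K/2$ and $D$ is large enough in terms of $K$ and $M$, then the output of any $T$-round algorithm satisfies $|p_K|<1$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
Fix the algorithm's internal randomness. List the queries round by round, and client by client within a round. We allow each query to depend on all earlier answers. There are at most $2mBT\le KM/2$ queries.

\textbf{An ideal run.}
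The run starts in stage $1$. A query in stage $k$ \textit{ends} that stage if $\ip{v_k}{\bar y}>1/8$. For data that are not tilted, a strong client's backward query with $\iota=1$ also ends it. The next query then belongs to stage $k+1$.

In stage $k$, we answer using \eqref{eq:H} with the summands of index greater than $k$ deleted, and with $e_j$ replaced by $0$ for $j>k$. Unless the query ends the stage, we also replace $e_k$ by $0$. After stage $K$, we give true answers.

The ideal answer in stage $k$ equals the true one whenever $|p_j|<1$ for all $j\ge k$. Near such a point, $\psi(p_j)=0$ for $j\ge k$ and $G_l=0$ for $l>k$. The other gates do not depend on $p_k,\dots,p_K$ there. The only remaining dependence is through $p_k\Gamma(8\ip{v_k}{\bar y})$. This term and its gradient vanish unless the query ends the stage.

In the ideal run, nothing depends on $e_j$ before the answer that ends stage $j$. Regard the output as one more query. Since $\|P_{2b}(z)\|\le4b$, (F1) shows that a given query is made in a stage $k\le j$ and has $|p_j|\ge1$ with probability at most $2\exp(-D/(32b^2))$. For large $D$, the union of these events over all queries and all $j$ has probability at most $1/4$. Outside this union, the true and ideal runs agree, and the output has $|p_K|<1$ unless all $K$ stages have ended.

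\textbf{The cost of one stage.}
Charge $1/M$ for each query, and a further $16\pi_S$ for each backward query of a strong client. The total charge is at most $K/2$. Call a stage \textit{cheap} if it ends with total charge at most $1$. We show that each stage is cheap with probability at most $1/8$.

Condition on all the $e_j$, on $v_1,\dots,v_{k-1}$, and on the ideal run up to the start of stage $k$. The key $v_k$ is still uniform. Continue with an auxiliary run in which the stage never ends and $e_k$ is always replaced by $0$. For data that are not tilted, answer the strong clients' backward queries as if $\iota=0$. Stop before the charge for this stage exceeds $1$. Within this budget, the auxiliary run makes the same queries as the ideal run, up to and including the query that ends the stage.

In the auxiliary run $p_k=0$, so an answer involves $v_k$ only through $a_k(\xi)$. The gates have disjoint supports, so an answer involves at most one hint, whose index is determined by the query. If that index is not $k$, the answer can be simulated without $v_k$. Otherwise there are two cases.
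\begin{itemize}
\item The query is a backward query of a strong client. For data that are not tilted, the hint is $0$. For tilted data, the vector in parentheses in \eqref{eq:hint} has law $\mathcal N(0,2I_q)$ and is independent of $\iota$. Either way, the answer can be simulated without $v_k$.
\item The query is of any other type. The answer then depends on $a_k$ only through $\ip{a_k}{\bar y}$ and, for a forward query, $\ip{a_k}{\nabla P_2(y)u}$. So it is a function of $\Pi a_k$, where $\Pi$ is a $2\times q$ matrix with orthonormal rows that is determined by the query.
\end{itemize}
Thus the auxiliary run is a procedure of the kind in Lemma~\ref{lem:key}, and the vectors $\bar y$ of its queries form the list. With probability at least $15/16$, none of them satisfies $\ip{v_k}{\bar y}>1/8$.

For data that are not tilted and $\pi_S>0$, the run contains at most $1/(16\pi_S)$ backward queries of strong clients. One of them has $\iota=1$ with probability at most $1/16$. If $\pi_S=0$, a stage almost surely does not end in this way. Hence the stage is cheap with probability at most $1/8$.

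\textbf{Combining the stages.}
If all $K$ stages end with total charge at most $K/2$, then at least $K/2$ of them are cheap. By Markov's inequality, this has probability at most $1/4$. Adding the earlier failure probability of $1/4$ proves the lemma.
\end{proof}

\subsection{Auxiliary Lemmas and Proofs}

\begin{lemma}[entropy inequality]\label{lem:scalar}
For all $t\ge0$ and $\gamma\in\R$, $(t-1)^2\gamma^2\le25\,\phi(t)\,(t+e^{\gamma^2/4})$.
\end{lemma}

\begin{proof}
The inequality $\log\sqrt t\ge1-1/\sqrt t$ gives $\phi(t)\ge(\sqrt t-1)^2$. For $t\le9$, it follows that $(t-1)^2\le16\phi(t)$. We also have $\gamma^2\le(4/e)e^{\gamma^2/4}$, and $64/e<25$.

For $t>9$, we have $\log t>2$, so $\phi(t)\ge\frac12t\log t$. Young's inequality gives $t\gamma^2/4\le t\log t+e^{\gamma^2/4}$. Therefore
\[
(t-1)^2\gamma^2\le4t\big(t\log t+e^{\gamma^2/4}\big)\le4t\log t\,\big(t+e^{\gamma^2/4}\big)\le8\phi(t)\big(t+e^{\gamma^2/4}\big).\qedhere
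\]
\end{proof}

\begin{lemma}[finding a key]\label{lem:key}
Assume \eqref{eq:M}, and let $v$ be uniform on the unit sphere of $\R^q$. A randomized procedure makes at most $M$ adaptive measurements. For each one, it chooses a $2\times q$ matrix $\Pi$ with orthonormal rows and a law for $(\iota,\Theta)$ with $\E[\iota(2\Theta^2+4)]\le\mathcal I$. It observes a fresh pair $(\iota,\Theta)$ and, if $\iota=1$, a fresh draw from
\[
\mathcal N\big(\Theta\,\Pi v,\ 2I_2-\Pi vv^\top\Pi^\top\big).
\]
It then lists at most $M$ vectors of norm at most $4$. The probability that one of them has inner product greater than $1/8$ with $v$ is at most $1/16$.
\end{lemma}

\begin{proof}
Fix the procedure's own randomness, and let $Y$ be its transcript. Let $p(Y\mid v)$ be the density of $Y$ with respect to the law obtained by replacing $v$ with $0$. This density is a product of Gaussian likelihood ratios, so it is smooth and positive in $v$.

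Consider one Gaussian observation. Put $\vartheta=\Pi v$ and $S=2I_2-\vartheta\vartheta^\top\succeq I_2$. The trace of its Fisher information about $\vartheta$ is
\[
\Theta^2\operatorname{tr}S^{-1}+\frac12\sum_{j=1}^2\big\|S^{-1/2}(\partial_jS)S^{-1/2}\big\|_F^2\le2\Theta^2+4,
\]
because $\|\partial_jS\|_F\le2$. Passing from $\vartheta$ to $v$, and then to the spherical gradient, does not increase the norm of the score. Given $v$, the scores of successive measurements are martingale differences. Hence
\[
\E\|\nabla_v\log p(Y\mid v)\|^2\le M\mathcal I .
\]
Apply (F2) to $v\mapsto p(Y\mid v)$ and integrate over $Y$. This bounds the mutual information:
\[
I(v;Y)\le\frac{M\mathcal I}{2(q-1)}\le\frac{M\mathcal I}q .
\]
If $v$ and $Y$ were independent, (F1) with $t=1/32$ would bound the probability of the event by $M\exp(-2^{-11}q)\le\exp(-2^{-12}q)$. By (F3) and \eqref{eq:M}, its true probability is at most
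\[
\frac{M\mathcal I/q+\log2}{2^{-12}q}\le\frac1{16}.\qedhere
\]
\end{proof}

\end{document}
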